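# A converse to the van Trees inequality: convex models, and the Kaplan–Meier estimator on the whole line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the global information bound supplied by the van Trees inequality can be attained. For a bounded affine parameter with values in a Hilbert space, in a dominated convex model, the asymptotic minimax risk equals the supremum of the bound. Only closedness, boundedness, separability and continuity are assumed. In such models a root-$n$ consistent estimator exists if and only if the bound is everywhere finite.

We then settle a problem of Gill and Levit on censored data. Let $G(x)$ be the probability that the censoring time is at least $x$, and integrate the squared error against a finite measure $\mu$ carried by $\{G>0\}$. If $\mu[x,\infty)/G(x)$ is bounded, the Kaplan–Meier estimator is locally asymptotically minimax on the whole line at every lifetime distribution. If it is unbounded, every estimator fails to be root-$n$ consistent at some distribution whose information bound is finite. For continuous distributions we also give a necessary and sufficient condition for the Kaplan–Meier estimator to attain a finite bound at a given point.

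**Key words:** information bounds, convex models, minimax risk, unbiased estimation, random censorship, product-limit estimator.

## 1. Introduction

An information bound says how well one might hope to estimate, but it does not produce an estimator. In infinite-dimensional models the distinction is serious. Ritov and Bickel (1990) exhibited functionals which have a finite bound and cannot be estimated at any polynomial rate.

Gill and Levit (1995, Section 6) used a multivariate van Trees inequality to bound the integrated mean square error of an estimator of a whole distribution function. They observed that their argument carries over to semiparametric models, where attaining the bound would be the hard part. As a test case they proposed the Kaplan–Meier estimator. A result of Weits (1993) gave its optimality away from the right tail of the data, and they asked for integrability conditions under which this extends to the whole line. We treat both the general question, for convex models, and the test case.

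Convex models include censoring, missing data and mixture models with a known observation mechanism. Under the assumptions of Section 3, we show that the van Trees bound has the exact minimax constant on every open convex set of parameters (Theorem 1). There is also a zero–one law (Theorem 2). Either the parameter has an unbiased estimator with bounded variance, based on one observation, or every estimator is root-$n$ consistent only on a set of the first category. No smoothness or entropy condition enters.

For real parameters, the closest work is that of Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). They determine minimax risks in convex models up to constant factors, and we take from this work the idea of using convex duality. Their two-point bounds do not in general capture an integrated risk. Van der Vaart (1991) showed that regular estimation requires differentiability, and Klaassen (1987) reduced efficient estimation to estimation of the influence function. Theorem 2 asks for neither a regular estimator nor an estimable influence function.

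The estimator in Theorem 1 depends on the observation mechanism and on the neighbourhood considered. For right censored data the Kaplan–Meier estimator needs neither. Theorem 4 gives the exact condition under which it is locally asymptotically minimax on the whole line. The natural guess, that finiteness of the information bound should suffice, turns out to be wrong, and no other estimator can repair it. Thus the phenomenon of Ritov and Bickel occurs for linear functionals in the ordinary censoring model. Theorem 5 identifies, in the continuous case, the individual distributions at which the Kaplan–Meier estimator attains the bound.

Optimality of this estimator goes back to Wellner (1982), and its weak convergence on the whole line to Gill (1983). Stute (1995) and Akritas (2000) proved central limit theorems for its integrals. Bitouzé, Laurent and Massart (1999) gave an exponential bound for its error multiplied by $G$. We need second moments of the undamped error, uniformly in the lifetime distribution. These come from a finite sample inequality (Theorem 3), valid for arbitrary distributions.

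## 2. Information bounds in convex models

Let $\Theta$ be a convex subset of a normed space; open sets are understood relative to $\Theta$. Let $\theta\mapsto \mathrm P_\theta$ be an affine family of distributions, and let $\psi$ be an affine map from $\Theta$ to a separable real Hilbert space $H$. For an estimator $\psi_n$ based on $n$ independent observations, put

$$R_n(\psi_n,\theta)=n\,\mathrm E_\theta\|\psi_n-\psi(\theta)\|^2,\qquad r_n(V)=\inf_{\psi_n}\sup_{\theta\in V}R_n(\psi_n,\theta).$$

Let $D_\theta$ be the linear space of directions $u$ such that $\theta\pm tu\in\Theta$ for some $t>0$. For such $u$ and $t$ we have $\mathrm P_{\theta+tu}\le 2\mathrm P_\theta$, so we can write

$$\mathrm{dP}_{\theta+tu}=(1+tg_u)\,\mathrm{dP}_\theta,\qquad \psi(\theta+tu)=\psi(\theta)+t\dot\psi u .$$

The score $g_u$ is bounded and has mean zero. A *gradient* at $\theta$ is a function $\phi\in L^2(\mathrm P_\theta;H)$ with $\mathrm E_\theta\,\phi g_u=\dot\psi u$ for all $u\in D_\theta$. The *information bound* is

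$$R_0(\theta)=\inf\{\mathrm E_\theta\|\phi\|^2:\ \phi\text{ is a gradient at }\theta\},$$

with $\inf\emptyset=\infty$. When finite, it is attained by the canonical gradient, whose coordinates lie in the closed span of the scores.

If $g_u=0$ implies $\dot\psi u=0$, then $R_0(\theta)$ is the squared Hilbert–Schmidt norm of $g_u\mapsto\dot\psi u$:

$$R_0(\theta)=\sup\Big\{\sum_{i=1}^k\|\dot\psi u_i\|^2:\ k\ge0,\ g_{u_1},\dots,g_{u_k}\text{ orthonormal}\Big\}. \tag{1}$$

We need two consequences of the van Trees inequality. The first follows the argument of Gill and Levit (1995, Theorem 4).

**Lemma 1.** *For every open $V$, $\ \liminf_n r_n(V)\ge\sup_V R_0$.*

**Proof.** Let $\theta\in V$. If $g_u=0$ and $\dot\psi u\ne0$ for some $u$, then $\psi$ is not identified on $V$ and $r_n(V)\to\infty$.

Otherwise choose $u_1,\dots,u_k$ as in (1), and consider the submodel $\theta+\sum c_iu_i$ with $c$ in a small ball of $\mathbb R^k$. Its information matrix $\mathcal I(c)$ tends to the identity as $c\to0$. After projection on a finite-dimensional space, the quantity to be estimated is $\Psi c$, where the matrix $\Psi$ has columns $\dot\psi u_i$.

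Take a smooth prior density $\lambda$ on the ball, vanishing on the boundary and with finite information. Theorem 1 of Gill and Levit (1995), with $B$ the identity and $C=\Psi$, gives

$$r_n(V)\ge\frac{n\,(\operatorname{trace}\Psi\Psi^\top)^2}{n\int\operatorname{trace}(\Psi\mathcal I(c)\Psi^\top)\lambda(c)\,\mathrm dc+\widetilde{\mathcal I}(\lambda)},$$

where $\widetilde{\mathcal I}(\lambda)$ is finite and does not depend on $n$. Let $n\to\infty$, shrink the ball, and use (1). □

**Lemma 2.** *If $V$ contains the segment from $\theta_0$ to $\theta_1$, and $\sup_E|\mathrm P_{\theta_0}(E)-\mathrm P_{\theta_1}(E)|\le\gamma$, then*

$$r_n(V)\ge\tfrac1{45}\,\|\psi(\theta_1)-\psi(\theta_0)\|^2\min(n,1/\gamma).$$

**Proof.** Let $p_0,p_1$ be densities of the two distributions. The information for $t$ in $(1-t)p_0+tp_1$ is at most

$$\frac1t\int(p_1-p_0)_++\frac1{1-t}\int(p_0-p_1)_+\le\frac\gamma{t(1-t)}.$$

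The prior density $30t^2(1-t)^2$ has information 40, and under it $1/(t(1-t))$ has mean 5. By the univariate van Trees inequality, the Bayes risk for $t$ is at least $1/(5n\gamma+40)$. Now project the estimator on the line through $\psi(\theta_0)$ and $\psi(\theta_1)$. □

## 3. A converse to van Trees' inequality

In this section we add the following.

**Assumptions:**

1) $\Theta$ is a closed bounded convex subset of a separable Banach space.

2) The model is dominated, and $\theta\mapsto\mathrm P_\theta$ is continuous in total variation.

3) $\psi$ is bounded and continuous.

Let $\mathcal U$ be the set of $H$-valued functions $\phi$ of one observation such that $\mathrm E_\theta\phi=\psi(\theta)$ for all $\theta\in\Theta$ and $\sup_\Theta\mathrm E_\theta\|\phi\|^2<\infty$. Write $\overline\phi_n$ for the sample mean of $\phi$.

**Theorem 1.** *Under 1)–3), let $V$ be non-empty, open and convex, and put $R^*=\sup_VR_0$. Then*

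$$\lim_{n\to\infty}r_n(V)=R^*. \tag{2}$$

*If $R^*<\infty$, there are $\phi\in\mathcal U$ and $c\in H$ such that, for every $n$, the estimator $\psi_n=(\sqrt n\,\overline\phi_n+c)/(\sqrt n+1)$ satisfies*

$$\sup_{\theta\in V}\mathrm E_\theta\|\psi_n-\psi(\theta)\|^2\le\frac{R^*}{(1+\sqrt n)^2}. \tag{3}$$

The shrinkage in $\psi_n$ is that of Hodges and Lehmann (1950). Their solution of the binomial problem shows that (3) cannot be improved for any $n$.

**Proof.** By Lemma 1 we may suppose $R^*<\infty$, and need only prove (3). For $\phi\in\mathcal U$, adding the variance and the squared bias gives

$$\mathrm E_\theta\|\psi_n-\psi(\theta)\|^2=\frac{\mathrm E_\theta\|\phi-c\|^2}{(1+\sqrt n)^2}.$$

So we look for one pair $(\phi,c)$ whose numerator is at most $R^*$ throughout $V$.

Fix $\theta_0\in V$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)\theta_0+\varepsilon\Theta\subseteq V$. Let $(\eta_j)_{j\ge1}$ be dense in $\Theta$, and put $\theta_*=(1-\varepsilon)\theta_0+\varepsilon\sum2^{-j}\eta_j$. Then $\theta_*\in V$, and by continuity $\mathrm P_{\theta_*}$ dominates the model. For $\theta\in V$ and $\delta>0$ define

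$$K_{\theta,\delta}=\big\{(\phi,c)\in L^2(\mathrm P_{\theta_*};H)\times H:\ \mathrm E_\theta\|\phi-c\|^2\le R^*+\delta,\ \ \mathrm E_\theta\phi=\psi(\theta)\big\}.$$

These sets are convex. They are also closed. Indeed, a convergent sequence has a subsequence converging $\mathrm P_\theta$-almost surely. The inequality passes to the limit by Fatou's lemma, and the equality by uniform integrability. Hence the sets are weakly closed. Moreover $K_{\theta_*,\delta}$ is bounded, and therefore weakly compact.

We claim that finitely many of these sets always intersect. Take $\delta>0$ and $\theta_1,\dots,\theta_k\in V$, with $\theta_1=\theta_*$. Consider the pairs $(\phi,c)$ for which $\phi$ is square integrable and unbiased at each $\theta_i$. Let $Q\subseteq\mathbb R^k$ consist of the vectors $x$ such that, for some such pair,

$$x_i\ge\mathrm E_{\theta_i}\|\phi-c\|^2,\qquad i=1,\dots,k.$$

The set $Q$ is convex and lies in the non-negative orthant.

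Given strictly positive weights $w_i$ with sum one, put $\theta_w=\sum w_i\theta_i\in V$. Every $\theta_i-\theta_w$ belongs to $D_{\theta_w}$. Take $c=\psi(\theta_w)$, and let $\phi-c$ be the canonical gradient at $\theta_w$. Then $\phi$ is unbiased at every $\theta_i$, and

$$\sum_iw_i\,\mathrm E_{\theta_i}\|\phi-c\|^2=R_0(\theta_w)\le R^*. \tag{4}$$

Suppose $Q$ did not meet $\{x:x_i<R^*+\delta\text{ for all }i\}$. Separation would give non-negative weights $w_i$ with sum one such that $\sum w_ix_i\ge R^*+\delta$ on $Q$. For small $t>0$ the weights $(1-t)w_i+t/k$ would then contradict (4). This proves the claim.

By compactness some $(\phi,c)$ lies in all the $K_{\theta,\delta}$. Apply the two defining conditions at $\theta_0$ and at $(1-\varepsilon)\theta_0+\varepsilon\theta$. They show that $\phi$ is unbiased at every $\theta\in\Theta$, with $\mathrm E_\theta\|\phi-c\|^2\le R^*/\varepsilon$. Thus $\phi\in\mathcal U$. □

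Letting $V$ shrink to a point in (2), we see that the local asymptotic minimax risk is the upper semicontinuous envelope of $R_0$.

**Theorem 2.** *Under 1)–3) the following are equivalent.*

*(a) $R_0(\theta)<\infty$ for every $\theta$.*

*(b) $R_0$ is bounded on $\Theta$.*

*(c) $\mathcal U$ is not empty.*

*(d) For some estimator sequence, the set of $\theta$ at which $\sqrt n\,\|\psi_n-\psi(\theta)\|$ is bounded in probability is of the second category in $\Theta$.*

**Proof.** Suppose $\theta=a\theta'+(1-a)\theta''$ with $0<a<1$. Then $\theta'-\theta\in D_\theta$ and $D_{\theta'}\subseteq D_\theta$, so a gradient at $\theta$ is also a gradient at $\theta'$. Hence $R_0(\theta)\ge aR_0(\theta')$. If there were points with $R_0(\theta_j)\ge4^j$, we would have $R_0(\sum2^{-j}\theta_j)=\infty$. So (a) implies (b).

By Theorem 1, (b) implies (c). An element of $\mathcal U$ is a gradient everywhere, and its sample mean is root-$n$ consistent everywhere. So (c) implies (a) and, by Baire's theorem, (d).

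Assume (d). The sets

$$\big\{\theta:\ \mathrm P_\theta\big(\sqrt n\,\|\psi_n-\psi(\theta)\|>L\big)\le\tfrac14\text{ for all }n\big\},\qquad L=1,2,\dots,$$

are closed by 2) and 3). One of them therefore contains a non-empty open convex set $V$. We turn this probability bound into a risk bound, using the median device of Nemirovsky and Yudin (1983) and the selection rule of Lepski (1990).

For $k\le n$, apply the given estimator to each of $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations, and put $\rho_k=L(2k/n)^{1/2}$. Let $\psi^{(k)}$ be the first block estimate having more than half of the block estimates within distance $2\rho_k$. If there is none, take the first block estimate. By Hoeffding's inequality, for $\theta\in V$,

$$\mathrm P_\theta\big(\|\psi^{(k)}-\psi(\theta)\|>3\rho_k\big)\le e^{-k/8}.$$

Let $\kappa$ be the least $k$ such that $\|\psi^{(k)}-\psi^{(l)}\|\le6\rho_l$ for all $k\le l\le n$. If $\|\psi^{(l)}-\psi(\theta)\|\le3\rho_l$ for all $l\ge k$, then $\kappa\le k$ and $\|\psi^{(\kappa)}-\psi(\theta)\|\le9\rho_k$. The latter inequality therefore fails with probability at most $9e^{-k/8}$.

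Project $\psi^{(\kappa)}$ on a ball containing $\psi(\Theta)$. The resulting estimator has mean square error $O(1/n)$, uniformly on $V$. Theorem 1 now gives (c). □

**Example.** *Indirect observations.* Suppose $X$ has a completely unknown density with respect to a $\sigma$-finite measure on a Euclidean space. We observe only $W$, whose conditional distribution given $X$ is known. Let $\psi=\mathrm E\,\xi(X)$ with $\xi$ bounded. Assumptions 1)–3) hold in the $L^1$ norm. Thus $\psi$ has an everywhere root-$n$ consistent estimator exactly when the equation

$$\mathrm E(\phi(W)\mid X=x)=\xi(x)\quad\text{a.e.}$$

has a solution with $\mathrm E(\|\phi(W)\|^2\mid X=x)$ essentially bounded. □

## 4. Random censorship: a mean square inequality

Let $X$ have an arbitrary distribution $F$ on $[0,\infty)$, and let $C$ be an independent censoring time. We observe $n$ copies of $Z=X\wedge C$ and $1\{X\le C\}$. Put

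$$S(t)=\mathrm P(X>t),\qquad G(t)=\mathrm P(C\ge t),\qquad y(t)=S(t-)G(t),\qquad \mathrm d\Lambda=\mathrm dF/S_-.$$

Let $Y(t)$ be the number of observations with $Z\ge t$, $N(t)$ the number of observed deaths up to $t$, and $T$ the largest $Z$. The Kaplan–Meier estimator is

$$1-\widehat F(t)=\widehat S(t)=\prod_{u\le t}\big(1-\Delta N(u)/Y(u)\big).$$

It is constant after $T$. Throughout, $0/0=0$.

We estimate $\psi(F)=\int\xi\,\mathrm dF$ by $\widehat\psi_n=\int\xi\,\mathrm d\widehat F$, where $\xi\in L^2(F;H)$. To make $\psi$ identifiable we assume in Sections 4–6 that

$$\xi(x)=0\quad\text{whenever }G(x)=0. \tag{5}$$

The integrated mean square error of $\widehat F$ with respect to a finite measure $\mu$ is the special case

$$H=L^2(\mu),\qquad\xi(x)=1_{[x,\infty)},\qquad\|\xi(x)\|^2=\mu[x,\infty). \tag{6}$$

Let $m(t)=\mathrm E(\xi(X)\mid X>t)$, with $m(t)=0$ if $S(t)=0$. Then $\mathrm dm=-(\xi-m)\,\mathrm d\Lambda$. Integration by parts in $\int_{[0,t]}\xi\,\mathrm d\widehat F+\widehat S(t)m(t)$ gives

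$$\widehat\psi_n-\psi(F)=U_n-B_n,\qquad U_n=\int_{[0,T]}(\xi-m)\frac{\widehat S_-}{Y}\,\mathrm dM,\qquad B_n=\widehat S(T)m(T). \tag{7}$$

Here $M=N-\int Y\mathrm d\Lambda$ is a martingale with predictable variation $\int Y(1-\Delta\Lambda)\,\mathrm d\Lambda$; see Gill (1980). Define a measure $\nu$ by

$$\mathrm d\nu=\|\xi-m\|^2(1-\Delta\Lambda)\,\mathrm dF.$$

For one uncensored observation, (7) shows that $\nu$ has total mass $\mathrm E\|\xi(X)-\psi(F)\|^2$; compare Efron and Johnstone (1990). Applying this to $F$ conditioned on a right half-line $J$ gives $\nu(J)\le\int_J\|\xi\|^2\mathrm dF$. Consequently

$$\int w\,\mathrm d\nu\le\int w\,\|\xi\|^2\,\mathrm dF\quad\text{for every non-decreasing }w\ge0. \tag{8}$$

With $G$ fixed and $F$ arbitrary we have a convex model in the sense of Section 2. Its information bound is the familiar

$$R_0(F)=\int\frac{\mathrm d\nu}{G}. \tag{9}$$

To check this, note that the directions are the measures $a\,\mathrm dF$ with $a$ bounded and of mean zero. Put $h(t)=a(t)-\mathrm E(a(X)\mid X>t)$. The score is $\int h\,\mathrm dM$, with $n=1$, and its variance is $\int h^2(1-\Delta\Lambda)G\,\mathrm dF$. The derivative of $\psi$ is $\int(\xi-m)h(1-\Delta\Lambda)\,\mathrm dF$. Every bounded $h$ supported on a set $\{S\ge\delta\}$ occurs, on taking $a(x)=h(x)-\int_{[0,x]}h\,\mathrm d\Lambda$. These functions are dense in $L^2((1-\Delta\Lambda)G\,\mathrm dF)$, so (1) gives (9).

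The next lemma controls the estimator all the way to the last observation.

**Lemma 3.** *For all $F$, $G$, $n$ and $u$,*

$$G(u)\,\mathrm E\Big[\frac{\widehat S(u-)^2}{Y(u)+1};\,T\ge u\Big]\le\frac{S(u-)}{n+1},\qquad \mathrm E\,\frac{G(T+)\widehat S(T)^2}{S(T)}\le\frac1{n+1}, \tag{10}$$

$$\mathrm E\big[\widehat S(u-);\,T\ge u\big]\le S(u-),\qquad\mathrm E\,\frac{\widehat S(T)}{S(T)}\le1. \tag{11}$$

**Proof.** First let $X$ and $C$ live on a grid. At each grid point reveal the deaths, and then the censorings. Given the past, each of these steps replaces the number $Y$ at risk by a binomial $(Y,p)$ variable $Y'$, where $p$ is non-random. Let $s$ and $g$ be the products of the values of $p$ over the death steps and the censoring steps made so far. Stop when $Y=0$. We show that

$$W=\frac{g\,\widehat S^2}{s\,(Y+1)}$$

is a supermartingale.

A death step multiplies $\widehat S$ by $Y'/Y$ and $s$ by $p$. The required inequality follows from

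$$\mathrm E\,\frac{Y'^2}{Y'+1}\le\frac{Y}{Y+1}\,\mathrm EY'=\frac{pY^2}{Y+1}.$$

A censoring step multiplies $g$ by $p$, and here we use

$$\mathrm E\,\frac p{Y'+1}=\frac{1-(1-p)^{Y+1}}{Y+1}\le\frac1{Y+1}.$$

Since $W$ starts at $1/(n+1)$, optional stopping gives (10). Similarly $\widehat S/s$ is a supermartingale starting at 1, which gives (11).

In general we may suppose $u>0$. Round $X$ and $C$ down to multiples of $2^{-k}u$. This leaves $Y(u)$, $S(u-)$ and $G(u)$ unchanged. For each sample, it also leaves $\widehat S(u-)$ and $\widehat S(T)$ unchanged once $k$ is large. If $\widehat S(T)>0$, the final values of $s$ and $g$ converge to $S(T)$ and $G(T+)$. Fatou's lemma completes the proof. □

**Theorem 3.** *For all $F$, $G$ and $n$,*

$$R_n(\widehat\psi_n,F)\le6\int\|\xi\|^2\min(n,1/G)\,\mathrm dF.$$

**Proof.** Define

$$a_n(u)=\frac n{S(u-)}\,\mathrm E\Big[\frac{\widehat S(u-)^2}{Y(u)};\,T\ge u\Big],\qquad b_n(u)=n\,\mathrm E\Big[\frac{\widehat S(T)^2}{S(T)};\,T<u\Big].$$

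The martingale isometry, and Jensen's inequality for $m(T)$, give

$$n\mathrm E\|U_n\|^2=\int a_n\,\mathrm d\nu,\qquad n\mathrm E\|B_n\|^2\le\int b_n\|\xi\|^2\,\mathrm dF. \tag{12}$$

By Lemma 3 and the inequality $1/Y\le2/(Y+1)$ for $Y\ge1$,

$$a_n\le\min(n,2/G),\qquad b_n\le\min(n,1/G). \tag{13}$$

Now use (7), (8) and $(\sqrt2+1)^2<6$. □

Where $y(u)>0$ we can sharpen (13). For $Y\ge1$ we have $1/Y\le1/(Y+1)+3/((Y+1)(Y+2))$. The last term has mean at most $3/(ny)^2$, since $Y$ is binomial $(n,y)$. Also $S(T)\ge y(u)$ when $T<u$. Hence

$$G\,a_n\le1+\frac3{ny^3},\qquad b_n\le\frac{n(1-y)^n}{y}. \tag{14}$$

By Cauchy–Schwarz, $G(u)a_n(u)\ge\big(\mathrm E[\widehat S(u-);T\ge u]/S(u-)\big)^2$. This tends to 1 where $y(u)>0$, by consistency of $\widehat S$. Dominated convergence, using (13), gives

$$n\mathrm E\|U_n\|^2\to R_0(F)\quad\text{whenever }R_0(F)<\infty. \tag{15}$$

## 5. Random censorship: global bounds on the whole line

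Let $\mathcal F$ be the set of all distributions on $[0,\infty)$, with the total variation topology. The censoring distribution is fixed and arbitrary, and competing estimators may use it. Besides (5) we make the following

**Assumption:**

4) $\xi$ is bounded and left-continuous, and $\xi(x)\to0$ as $x\to\infty$.

This is automatic in case (6). Put

$$A=\sup_x\frac{\|\xi(x)\|^2}{G(x)},\qquad A_n=\sup_x\|\xi(x)\|^2\min\Big(n,\frac1{G(x)}\Big),\qquad\alpha(\delta)=\sup_{0<G(x)<\delta}\frac{\|\xi(x)\|^2}{G(x)},$$

an empty supremum being zero. Note that $A_n\uparrow A$.

**Theorem 4.** *Assume (5) and 4).*

*(a) For every $n$,*

$$\tfrac1{45}A_n\le r_n(\mathcal F)\le\sup_{F\in\mathcal F}R_n(\widehat\psi_n,F)\le6A_n.$$

*(b) If $A<\infty$, then for every $F_0\in\mathcal F$*

$$\lim_{V\downarrow\{F_0\}}\liminf_n r_n(V)=\lim_{V\downarrow\{F_0\}}\limsup_n\sup_{F\in V}R_n(\widehat\psi_n,F)=R_0(F_0)<\infty.$$

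*If moreover $\alpha(\delta)\to0$ as $\delta\to0$, then for every non-empty open $V$, including $\mathcal F$ itself, both $r_n(V)$ and $\sup_VR_n(\widehat\psi_n,\cdot)$ converge to $\sup_VR_0$.*

*(c) If $A=\infty$, then $r_n(V)\to\infty$ for every non-empty open $V$. Furthermore, for every estimator sequence $\psi_n$ there is an absolutely continuous $F$ with $R_0(F)<\infty$ under which $\sqrt n\,\|\psi_n-\psi(F)\|$ is not bounded in probability.*

**Proof.** (a) The upper bound follows from Theorem 3. Suppose $V\supseteq(1-\varepsilon)F_0+\varepsilon\mathcal F$. Apply Lemma 2 to the two distributions obtained by placing the mass $\varepsilon$ at $x$ and at $L>x$. They can give different observations only when $C\ge x$, so we may take $\gamma=G(x)$. Letting $L\to\infty$ and maximizing over $x$ gives

$$r_n(V)\ge\varepsilon^2A_n/45. \tag{16}$$

With $\varepsilon=1$ this is the lower bound in (a).

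(b) By (8) and (9), $R_0\le A$. Since $G$ is non-increasing, $\|\xi-m\|^2\le4AG$ everywhere, and $\|\xi-m\|^2\le4\alpha(\delta)G$ on $\{G<\delta\}$.

We first check that $R_0$ is continuous. It is the $F$-integral of $\|\xi-m\|^2S/(S_-G)$, a function bounded by $4A$. As $F\to F_0$, this function converges at every $u$ with $S_0(u-)>0$. Indeed, $m(u)$ converges if $S_0(u)>0$, and otherwise $S(u)/S(u-)\to0$. Dominated convergence gives continuity.

Fix $\delta\in(0,1)$ and put

$$e_\delta(F)=A\delta+\alpha(\delta)F\{0<G<\delta\}.$$

If $y(u)<\delta^2$, then $S(u-)<\delta$ or $G(u)<\delta$. Also $F\{u:S(u-)<\delta\}\le\delta$. Use (13) on $\{y<\delta^2\}$ and (14) on its complement. Then (12) gives, uniformly in $F\in\mathcal F$,

$$n\mathrm E\|U_n\|^2\le R_0(F)+4e_\delta(F)+o(1),\qquad n\mathrm E\|B_n\|^2\le e_\delta(F)+o(1).$$

Therefore, again uniformly,

$$R_n(\widehat\psi_n,F)^{1/2}\le\big(R_0(F)+4e_\delta(F)\big)^{1/2}+e_\delta(F)^{1/2}+o(1). \tag{17}$$

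The function $e_\delta$ is continuous, and $e_\delta(F_0)\to0$ as $\delta\to0$. Letting in turn $n\to\infty$, $V\downarrow\{F_0\}$ and $\delta\to0$ proves the local upper bound. If $\alpha(\delta)\to0$, then $e_\delta\to0$ uniformly, and (17) gives the upper bound on any $V$. In both cases Lemma 1 supplies the matching lower bound.

(c) The first assertion follows from (16). For the second, let $\tau=\sup\{t:G(t)>0\}$. Since $\xi$ is bounded and $A=\infty$, the function $G$ takes arbitrarily small positive values. Hence $\{G>0\}=[0,\tau)$. As $t\uparrow\tau$ we have $G(t)\to0$ and $\xi(t)\to0$, while $\|\xi(t)\|^2/G(t)$ is unbounded.

We construct $F$ from left to right, starting with $u_0=0$ and $s_0=1$. Before stage $j$, the distribution has been fixed on $[0,u_{j-1}]$, where $u_{j-1}<\tau$, and a mass $s=s_{j-1}>0$ remains to be placed. Let $c=\int_{[0,u_{j-1}]}\xi\,\mathrm dF$. Choose $t\in(u_{j-1},\tau)$ such that

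$$n=\big\lfloor1/(8G(t))\big\rfloor\ge j\qquad\text{and}\qquad d=s\|\xi(t)\|\ge4j/\sqrt n.$$

By left-continuity of $G$ there is $t'\in(u_{j-1},t)$ with $G(t')\le2G(t)$.

Let $\mathrm Q$ be the law of a sample of size $n$ when the remaining mass is put at infinity. However that mass is actually placed in $(t',\infty)$, the law of the sample differs from $\mathrm Q$ by at most $nG(t')\le\frac14$ on every event.

The two points $c$ and $c+s\xi(t)$ are at distance $d$. For one of them, say $c^*$,

$$\mathrm Q\big(\|\psi_n-c^*\|\ge d/2\big)\ge\tfrac12.$$

If $c^*=c+s\xi(t)$, take $u_j=t$. Otherwise take $u_j\in(t,\tau)$ with $s\|\xi(u_j)\|\le d/8$. Spread mass $s-s_j$ uniformly over a short open interval $J_j\subset(t',u_j)$ with right endpoint $u_j$. Reserve the mass $s_j\in(0,2^{-j}s)$ for $(u_j,\infty)$.

If $J_j$ and $s_j$ are small enough, then $\|\psi(F)-c^*\|\le d/4$ whatever is done later. Consequently

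$$\mathrm P_F\big(\sqrt n\,\|\psi_n-\psi(F)\|\ge j\big)\ge\tfrac14. \tag{18}$$

It remains to keep the information bound finite. Let $\omega_j$ be the oscillation of $\xi$ on $J_j$, and let $K=\sup\|\xi\|$. On $J_j$,

$$\|\xi-m\|\le\omega_j+2Ks_j/S,\qquad\text{and}\qquad\int_{J_j}(s_j/S)^2\,\mathrm dF\le s_j.$$

So the contribution of $J_j$ to (9) is at most $(2\omega_j^2+8K^2s_j)/G(u_j)$. We choose $J_j$ and $s_j$ so small that this is also below $2^{-j}$. The resulting $F$ is an absolutely continuous probability distribution with $R_0(F)\le1$, and (18) holds at every stage. □

For the problem of Gill and Levit, the required condition is thus

$$\mu[x,\infty)\le\text{const}\cdot\mathrm P(C\ge x)\quad\text{for all }x. \tag{19}$$

It does not involve $F$. When $A<\infty$ but $\alpha(\delta)$ does not tend to zero, we obtain the exact constant for the Kaplan–Meier estimator locally, and make no claim about its exact global constant.

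**Example.** *The end of follow-up.* Suppose $G(x)\asymp(\tau-x)^\gamma$ on $[0,\tau]$, with $\gamma>0$. For Lebesgue measure on $[0,\tau]$, condition (19) holds if and only if $\gamma\le1$. Uniform censoring is therefore covered, although $\int\mathrm d\mu/G$ diverges. For the restricted mean $\mathrm E(X\wedge\tau)$, take $\xi(x)=(\tau-x)_+$; the condition is then $\gamma\le2$. If $\gamma>2$, no estimator of this real linear functional is root-$n$ consistent at all distributions with a finite information bound. □

## 6. Random censorship: the risk at a fixed distribution

When $A=\infty$ the bound may still be attained at a particular $F$. We now drop assumption 4), so that unbounded functions such as $\xi(x)=x$ are allowed.

**Theorem 5.** *Let the lifetime and censoring distributions be continuous, let $\xi\in L^2(F;H)$ satisfy (5), and suppose $R_0(F)<\infty$. Then $R_n(\widehat\psi_n,F)\to R_0(F)$ if and only if*

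$$q(t):=\frac{\big\|\int_t^\infty\xi\,\mathrm dF\big\|^2}{y(t)}\to0\qquad\text{as }y(t)\downarrow0. \tag{20}$$

*If (20) fails, then $\limsup_nR_n(\widehat\psi_n,F)>R_0(F)$.*

**Proof.** We first show that (20) is equivalent to $n\mathrm E\|B_n\|^2\to0$. Note that $q=S\|m\|^2/G$, so

$$\|B_n\|^2=q(T)\,G(T)\widehat S(T)^2/S(T).$$

Fix $t$ with $y(t)>0$. By (10), $n\mathrm E[\|B_n\|^2;T>t]$ is at most the supremum of $q$ to the right of $t$. The event $T\le t$ has exponentially small probability, and $m$ is bounded on $[0,t]$. Thus (20) implies $n\mathrm E\|B_n\|^2\to0$.

Conversely, suppose $n\mathrm E\|B_n\|^2\to0$. Let $\widetilde Y$ be the number at risk in a sample of size $n-1$. Let $\widetilde S$ be the Kaplan–Meier estimator from that sample, with one extra individual who always remains at risk. Since $B_n=0$ unless the largest observation is censored,

$$\mathrm E\|B_n\|^2=n\int\|m(t)\|^2\,\mathrm E\big[\widetilde S(t)^2;\,\widetilde Y(t)=0\big]\,S(t)\,(-\mathrm dG(t)).$$

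Deaths have intensity $\widetilde Y\mathrm d\Lambda$, and each multiplies $1/\widetilde S$ by $1+1/\widetilde Y$. Hence $S/\widetilde S$ is a supermartingale, with mean at most 1. Hölder's inequality then gives

$$\mathrm E\big[(\widetilde S/S)^2;\,\widetilde Y=0\big]\ge\mathrm P(\widetilde Y=0)^3\ge(1-y)^{3n}.$$

With $\Gamma=-\log G$ we obtain

$$n\mathrm E\|B_n\|^2\ge\int(ny)^2(1-y)^{3n}q\,\mathrm d\Gamma.$$

Let $I_k=\{t:e^{-k-1}<y(t)\le e^{-k}\}$ for $k\ge0$. Taking $n=\lceil e^k\rceil$ shows that $\int_{I_k}q\,\mathrm d\Gamma\to0$. Since $R_0(F)<\infty$, it follows that

$$\varepsilon_k:=\Big(\int_{I_k}q\,\mathrm d\Gamma\Big)^{1/2}+\Big(\int_{I_k}\frac{\mathrm d\nu}G\Big)^{1/2}\to0.$$

Now $\mathrm d(m/G)=\big(m\,\mathrm d\Gamma-(\xi-m)\,\mathrm d\Lambda\big)/G$ and $\|m\|/G=(q/y)^{1/2}$. Therefore

$$\Big(\frac{q(t)}{y(t)}\Big)^{1/2}\le\|m(0)\|+\int_0^ty^{-1/2}\Big(q^{1/2}\,\mathrm d\Gamma+\|\xi-m\|(S/G)^{1/2}\,\mathrm d\Lambda\Big).$$

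On each $I_j$, both $\Gamma$ and $\Lambda$ increase by at most 1. By Cauchy–Schwarz, for $t\in I_k$,

$$q(t)^{1/2}\le e^{-k/2}\Big(\|m(0)\|+\sum_{j\le k}e^{(j+1)/2}\varepsilon_j\Big).$$

The right hand side tends to zero, which proves (20).

We return to the risk. If $n\mathrm E\|B_n\|^2$ is unbounded, then so is $R_n(\widehat\psi_n,F)$, by (7) and (15). Suppose it is bounded. We show that $n\mathrm E\langle U_n,B_n\rangle\to0$. This gives

$$R_n(\widehat\psi_n,F)=R_0(F)+n\mathrm E\|B_n\|^2+o(1),$$

and hence the theorem.

Put $L_n=n^{-1/2}\int(\xi-m)G^{-1}\mathrm dM$. This is the normalized sum of $n$ independent copies of a mean zero function $\phi$ of one observation, and $\mathrm E\|L_n\|^2=R_0(F)$. By (11) and dominated convergence,

$$\mathrm E\langle\sqrt n\,U_n,L_n\rangle=\int\frac{\mathrm E[\widehat S(u-);T\ge u]}{S(u)}\,\frac{\mathrm d\nu(u)}{G(u)}\to R_0(F).$$

With (15) this shows that $\sqrt n\,U_n-L_n\to0$ in $L^2$.

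We can approximate $\phi$ in $L^2$ by bounded mean zero functions $g$, each vanishing on some set $\{Z>t\}$ with $y(t)>0$. It therefore suffices to show that $\mathrm E\langle\sqrt n\,B_n,L_n^g\rangle\to0$, where $L_n^g$ is the normalized sum for one such $g$.

Let $\mathcal G$ record which observations exceed $t$, together with those observations. Then $\mathrm E(L_n^g\mid\mathcal G)=0$. The event $\Omega_n=\{Y(t+)\ge ny(t)/2\}$ belongs to $\mathcal G$, and its probability tends to one. On $\Omega_n$ we have $\widehat S(t)\ge y(t)/2$, and $B_n=\widehat S(t)B_n'$ with $B_n'$ measurable with respect to $\mathcal G$. Thus

$$\mathrm E\big[\langle\sqrt n\,B_n,L_n^g\rangle;\Omega_n\big]=\mathrm E\big[\langle\sqrt n\,B_n',(\widehat S(t)-S(t))L_n^g\rangle;\Omega_n\big].$$

This tends to zero, because $\sqrt n\,B_n'1_{\Omega_n}$ is bounded in $L^2$, $L_n^g$ is bounded in $L^4$, and $\widehat S(t)\to S(t)$ in $L^4$. The contribution of the complement of $\Omega_n$ tends to zero by Hölder's inequality. □

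The usual condition $\int\|\xi\|^2G^{-1}\mathrm dF<\infty$ implies $R_0(F)<\infty$ by (8), and implies (20) by Cauchy–Schwarz. It is strictly stronger than these two together. In case (6), take $S(t)=G(t)=e^{-t}$ and $\mu[t,\infty)=1/(1+t)$. The usual integral diverges, whereas $R_0(F)\le\frac12$ and $q(t)\le1/(1+t)$.

## 7. Multivariate extensions

Condition (19) keeps its form in higher dimensions when the censoring distribution is known. Let $X$ and $C$ be independent vectors in $(0,\infty)^d$, and censor each coordinate of $X$ by the corresponding coordinate of $C$. With inequalities understood coordinatewise, put $G(x)=\mathrm P(C\ge x)$.

Let $\Theta$ consist of all Lebesgue densities for $X$. We estimate the distribution function in $L^2(\mu)$, for a finite measure $\mu$ on $(0,\infty)^d$. Define $\xi$ by (6), and $A_n$ as before.

**Theorem 6.** *In this model, with $G$ known,*

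$$\frac{4^{1-d}}{45}\,A_n\le r_n(\Theta)\le A_n,$$

*and $r_n(V)\to\sup_VR_0$ for every non-empty open convex $V$. An estimator which is root-$n$ consistent at every density exists if and only if (19) holds.*

**Proof.** For the upper bound use inverse probability weighting. Take the sample mean of

$$\xi(X)\,1\{X\le C\}\,1\{nG(X)\ge1\}/G(X).$$

Let $p=\mathrm P(nG(X)\ge1)$. The variance of this estimator is at most $pA_n/n$, and its squared bias is at most $(1-p)A_n/n$.

For the lower bound fix $x$, a small $\delta$ and a large $L$. Call the uniform distribution on $(x_i-\delta,x_i)$ *early*, and that on $(L,L+1)$ *late*. Consider the $2^d$ product distributions in which each factor is early or late. Let $F_0$ be the average of those with an even number of late factors, and $F_1$ the average of the others.

Any $d-1$ coordinates have the same joint law under $F_0$ and $F_1$. Given $C$, the observations therefore have the same law whenever some $C_i<x_i-\delta$. So Lemma 2 applies with $\gamma=\mathrm P(C_i\ge x_i-\delta\text{ for all }i)$. As $\delta\to0$ and $L\to\infty$, we have $\gamma\to G(x)$ and $F_0-F_1\to2^{1-d}\xi(x)$ in $L^2(\mu)$. This gives the lower bound.

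Assumptions 1)–3) hold in this model, so the remaining assertions follow from Theorems 1 and 2. □
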